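# Beyond one Newton step in Gaussian certified unlearning: A Reconstruction approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandey et al. (2025) proved that, when the dimension $p$ is proportional to the sample size $n$, a noisy Newton step certifiably removes $m$ records with generalization error divergence (GED) $\tilde O(m^2/\sqrt n)$. Their framework allows a stored auxiliary statistic, so it admits no unconditional lower bound: an algorithm could keep the data and retrain. We show that, for ridge-penalized logistic regression, keeping the data is essentially the only way to pass the rate $m/\sqrt n$.

Consider any algorithm that is Gaussian certified against retraining plus independent noise, with arbitrary memory, running time and noise distribution. Suppose that $m\ge2$ and that its GED is $o(\min\{1,m/\sqrt n\})$. Then its stored state and $\omega(\sqrt n)$ known records reveal almost every other feature vector, up to sign. The correlation achieved is an explicit constant, and it tends to one if the Hessian is also stored. In contrast, the model and its Hessian allow only vanishing correlation, even given half of the records, and they suffice for GED $O(m/\sqrt n)$ when $m\le\sqrt n/\log n$.

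## 1 Introduction and Theoretical contributions

**Overview:** A certified unlearning algorithm receives a trained model, some records to be deleted, and a statistic saved at training time. Its output must be hard to distinguish from a randomized retrained model (Guo et al., 2020; Sekhari et al., 2021). For the Newton update the saved statistic is the Hessian, so the training set can be discarded. Building on Zou et al. (2025), Pandey et al. (2025) analyzed this update for $p\asymp n$ under Gaussian certifiability. They obtained vanishing GED for up to about $n^{1/4}$ deletions.

**The question:** How far could a better analysis, update, noise distribution or saved statistic improve this result? The Hessian already has about as many entries as the dataset, so counting stored numbers does not separate the Newton update from retraining. We ask instead what the saved statistic must reveal.

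**Reconstruction:** Theorem 1 shows that an algorithm with GED $o(\min\{1,m/\sqrt n\})$ must retain almost all individual feature vectors, however it encodes its state. In the main experimental setting of Pandey et al., they can be recovered with squared correlation at least $8/9-o(1)$. Given the Hessian as well, the squared correlation is $1-o(1)$. When $m\gg\sqrt n$, the inputs of a single deletion request suffice.

**Sharpness:** Theorem 2 shows that the exact model and Hessian do not permit such reconstruction. Proposition 3 is a short supporting estimate showing that the Newton step attains the rate $m/\sqrt n$. For $2\le m\le\sqrt n/\log n$, the upper and lower bounds match without a logarithmic loss.

**Comparison with known upper bounds:** Rubinstein and Hopkins (2026) determine the Newton error for logistic regression, up to logarithms, when $m,p\ll\sqrt n$. Their rate extrapolates to $m/\sqrt n$ in our normalization. Their lower bound concerns that particular update. Shang et al. (2026) handle a linear number of sequential deletions in the proportional regime, with updates that read the retained data. Theorem 1 explains why comparable access is needed.

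**Comparison with known lower bounds and attacks:** The closest works are Cohen et al. (2026) and Radić et al. (2026). Cohen et al. design a task in which deleting specially chosen points exposes the undeleted ones. Radić et al. prove impossibility and mutual-information bounds for forget-only unlearning on constructed instances. We share their starting observation that two datasets giving the algorithm the same input must have close retraining targets. Cherapanamjeri et al. (2025) prove worst-case space bounds, and Bertran et al. (2024) reconstruct the deleted record.

Here the learner is standard, and all records, including the attacker's, are i.i.d. The conclusion is recovery of the individual retained records, at a sharp accuracy threshold.

**Borrowed ideas:** Reconstruction through a consistent dataset goes back to Dinur and Nissim (2003). Tensor methods were used for data reconstruction by Wang et al. (2023), and robust tensor uniqueness was studied by Bhaskara et al. (2014). Our expansions follow the leave-one-out method (El Karoui et al., 2013) and are related to second-order influence functions (Basu et al., 2020). Appendix C uses the change of variables from objective perturbation (Chaudhuri et al., 2011).

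## 2 The machine unlearning problem: data, training and stored state

**Logistic data:** The dataset $\mathcal D$ consists of $n$ independent records $(x_i,y_i)$ with
$$x_i\sim N(0,I_p/p),\qquad \mathbb P(y_i=y\mid x_i)=(1+e^{-yx_i^\top\beta^*})^{-1},\quad y\in\{\pm1\}.$$
The vector $\beta^*$ is arbitrary and may be drawn from a prior. Put $z_i=y_ix_i$.

**Training and retraining:** Let $\ell(t)=\log(1+e^{-t})$. For $S\subset[n]$, define
$$L_S(\beta)=\lambda\|\beta\|^2+\sum_{i\in S}\ell(z_i^\top\beta),\qquad \beta_S=\arg\min L_S,\qquad H_S=\nabla^2L_S(\beta_S).$$
The trained model is $\hat\beta=\beta_{[n]}$, and its Hessian is $\hat H=H_{[n]}$. A request $M\subset[n]$ has retraining target $\hat\beta_{\setminus M}=\beta_{[n]\setminus M}$.

**Unlearning:** A state $T(\mathcal D)$ is saved at training time. On request $M$, a randomized algorithm outputs $\tilde\beta_{\setminus M}=\bar A(\hat\beta,\mathcal D_M,T(\mathcal D))$. Conditionally on $\mathcal D$, let $\mathcal P_{\rm un}$ be the law of this output, and let $\mathcal P_{\rm re}$ be the law of $\bar A(\hat\beta_{\setminus M},\emptyset,T(\mathcal D_{\setminus M}))$.

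## 3 Formal definitions of certifiability, accuracy and exposure

### 3.1 Gaussian certifiability and GED

The first two definitions are those of Pandey et al. The first builds on Dong et al. (2022). We write $\Phi$ for the standard normal distribution function.

**Definition 1 (Gaussian certifiability).** The algorithm is *$(\phi,\varepsilon)$-GPAR for $m$ deletions* if the following holds with probability at least $1-\phi$ over $\mathcal D$. For every $|M|\le m$, every test between $\mathcal P_{\rm re}$ and $\mathcal P_{\rm un}$, in either order, with type I error $\alpha$ has type II error at least $\Phi(\Phi^{-1}(1-\alpha)-\varepsilon)$.

We call such datasets *certified*. For a certified dataset, every event $E$ satisfies
$$\Phi^{-1}(\mathcal P_{\rm re}(E))\le\Phi^{-1}(\mathcal P_{\rm un}(E))+\varepsilon,\tag{1}$$
and the same holds with the two laws exchanged.

**Definition 2 (Generalization error divergence).** With $z_0$ a fresh record,
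$${\rm GED}(M)=\mathbb E\big[\,|\ell(z_0^\top\tilde\beta_{\setminus M})-\ell(z_0^\top\hat\beta_{\setminus M})|\ \big|\ \mathcal D\big].$$

### 3.2 Exposure: a measure of what the state retains

**Definition 3 (Exposure).** A *$k$-attack* is a randomized map from $(\hat\beta,T(\mathcal D),\mathcal D_{[k]})$ to a list $\mathcal L$ of at most $n$ vectors of norm at most one. Set
$$\rho_j=\max_{v\in\mathcal L}\frac{\langle v,x_j\rangle^2}{\|x_j\|^2},\qquad {\rm Exp}_k(T)=\sup_{k\text{-attacks}}\ \mathbb E\,\frac1{n-k}\sum_{j>k}\rho_j .$$

**Intuition:** A list chosen independently of the data scores $O(\log n/n)$. A score near one means that the list contains almost every unknown feature vector, up to sign and a small error.

## 4 Beyond Newton-based unlearning: theoretical guarantees

### 4.1 Technical assumptions on the algorithm and the parameters

**(A1) State:** $T$ is a measurable function of the dataset with values in a standard Borel space. Its size and the running time of $\bar A$ are unrestricted.

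**(A2) Noise-adding reference:** $\mathcal P_{\rm re}$ is the law of $\hat\beta_{\setminus M}+\xi$. The law of $\xi$ is arbitrary, but does not depend on the data or the request.

**(B) Parameters:** $n/p\to\gamma\in(0,\infty)$, $\lambda>0$ is fixed, $\phi\to0$, and $0<\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0$.

Assumption (A2) restricts only the response to an empty request. The noisy Newton methods of Pandey et al. and Zou et al. satisfy it.

### 4.2 Theoretical guarantees: accuracy forces exposure

Define
$$\chi=1+\frac{(1+\sqrt\gamma)^2}{8\lambda},\qquad \rho_*=\frac{4\chi}{(1+\chi)^2}.$$
For $\gamma=1$ and $\lambda=1/2$, this gives $\rho_*=8/9$.

**Theorem 1.** *Assume (A1), (A2) and (B). Let $m\ge2$, $k\le n/2$ and $k/\sqrt n\to\infty$. Suppose that $\bar A$ is $(\phi,\varepsilon)$-GPAR for $m$ deletions. Suppose also that, with probability at least $1/2$, some request of size at most $m$ has GED at most $\delta$, where*
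$$0<\delta=o\Big(\min\Big\{1,\frac{m}{\varepsilon\sqrt n}\Big\}\Big).$$
*Then there is a $k$-attack that, with probability tending to one, achieves $\rho_j\ge\rho_*-o(1)$ for all but $o(n)$ indices $j>k$. Moreover,*
$$\liminf {\rm Exp}_k(T)\ge\rho_*,\qquad {\rm Exp}_k\big((T,\hat H)\big)\to1 .$$

**Intuition behind the proof:** The interaction between deleting two known records $a$ and $b$ contains the term
$$\sum_j\ell'''(z_j^\top\beta)\,(u_j^\top z_a)(u_j^\top z_b)\,u_j,\qquad u_j=H^{-1}z_j,$$
where $j$ runs over the unknown records. A Newton step ignores this term, and an algorithm that beats it must reproduce the term. As $a$ and $b$ vary, these vectors form a $p\times k\times k$ tensor with one component per unknown record. When $k^2\gg n$, the tensor determines its components stably.

**The Hessian alone does not expose the records:**

**Theorem 2.** *Under (B), ${\rm Exp}_k(\hat H)\to0$ for every sequence $k\le n/2$.*

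**The Hessian suffices at the threshold:** With $S=[n]\setminus M$, the noisy Newton update is
$$\tilde\beta_{\setminus M}=\hat\beta-\nabla^2L_S(\hat\beta)^{-1}\nabla L_S(\hat\beta)+N(0,\sigma^2I_p).$$
It can be computed from $(\hat\beta,\mathcal D_M,\hat H)$.

**Proposition 3.** *Assume (B), let $m\le\sqrt{n/\log n}$, and put $r_m=m/\sqrt n+m^2\log n/n$. With $\sigma=Cr_m/\varepsilon$ for a large constant $C$, the noisy Newton update is $(o(1),\varepsilon)$-GPAR for $m$ deletions. With probability tending to one, $\max_{|M|\le m}{\rm GED}(M)=O(r_m/\varepsilon)$.*

**The combined conclusion:** Fix $\varepsilon$. Consider certified algorithms that satisfy (A1) and (A2) and whose exposure vanishes for some $k\gg\sqrt n$.

- For $2\le m\le\sqrt n/\log n$, the Newton step has GED $O(m/\sqrt n)$, and none of these algorithms has GED $o(m/\sqrt n)$.
- Vanishing GED is possible for $m=o(\sqrt{n/\log n})$ and impossible for $m=\Omega(\sqrt n)$.

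## 5 Scope of the theoretical contributions

**The number of known records:** Suppose that each record also carries its index and an independent infinite string of random bits, both submitted on deletion. This resembles the tickets of Ghazi et al. (2023). Theorem 1 and its proof are unchanged in this model, and the condition on $k$ is nearly necessary.

To see this, store $\hat H$. For each set of $k+1$ records, also store a copy of the features and labels, masked by the XOR of unused bits from all members of the set. Serve requests of size at most $k$ by the Newton step. Serve larger ones by unmasking, retraining and adding the same noise. For fixed $\varepsilon$ and $k=o(\sqrt{n/\log n})$, the GED vanishes for every request size. To a holder of $k$ records the masked copies are independent noise, so ${\rm Exp}_k\to0$ by Theorem 2.

**What is not claimed:** The attack is information-theoretic, and we do not give a polynomial-time version. It does not recover signs or labels, and it requires $m\ge2$. Certification is conditional on the data and hence on the state, as in Pandey et al. Definitions that average over secret randomness in the state are not covered. Finally, Theorem 2 concerns reconstruction and does not rule out membership inference.

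## 6 Conclusion

In ridge-penalized logistic regression, the deletion exponent $1/4$ of Pandey et al. can be raised to $1/2$ with a state that conceals individual records. Under (A1) and (A2), any further increase forces the state to expose almost all of them. Whether they can be extracted in polynomial time remains open.

## References

- S. Basu, X. You, S. Feizi (2020). On second-order group influence functions for black-box predictions. ICML.
- M. Bertran et al. (2024). Reconstruction attacks on machine unlearning: simple models are vulnerable. arXiv:2405.20272.
- A. Bhaskara, M. Charikar, A. Vijayaraghavan (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. COLT.
- K. Chaudhuri, C. Monteleoni, A. Sarwate (2011). Differentially private empirical risk minimization. JMLR.
- Y. Cherapanamjeri et al. (2025). The space complexity of learning-unlearning algorithms. COLT.
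- A. Cohen, R. Kohen, K. Nissim, U. Stemmer (2026). Protecting the undeleted in machine unlearning. arXiv:2602.16697.
- I. Dinur, K. Nissim (2003). Revealing information while preserving privacy. PODS.
- J. Dong, A. Roth, W. Su (2022). Gaussian differential privacy. JRSS B.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu (2013). On robust regression with high-dimensional predictors. PNAS.
- B. Ghazi et al. (2023). Ticketed learning-unlearning schemes. COLT.
- C. Guo, T. Goldstein, A. Hannun, L. van der Maaten (2020). Certified data removal from machine learning models. ICML.
- A. Pandey, A. Auddy, H. Zou, A. Maleki, S. Kulkarni (2025). Gaussian certified unlearning in high dimensions: a hypothesis testing approach. arXiv:2510.13094.
- L. Radić, V. Singhal, A. Sanyal (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.
- I. Rubinstein, S. Hopkins (2026). On the accuracy of Newton step and influence function data attributions. ICML; arXiv:2512.12572.
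- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh (2021). Remember what you want to forget. NeurIPS.
- C. Shang, H. Zou, B. Zhu, A. Maleki (2026). Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Z. Wang, J. D. Lee, Q. Lei (2023). Reconstructing training data from model gradient, provably. AISTATS.
- H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad, A. Maleki (2025). Certified data removal under high-dimensional settings. arXiv:2505.07640.

## Appendix A Preliminaries

**Notation:** Constants $C,c>0$ depend only on $\gamma,\lambda,\varepsilon_0$. Estimates about the data are uniform in $\beta^*$. Let $e$ be a unit vector with $\beta^*\in\mathbb Re$. The matrices $Z_S$ and $X_S$ have rows $z_i$ and $x_i$ for $i\in S$, and $Z=Z_{[n]}$. Unmarked matrix norms are operator norms.

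We write $U\prec V$, or $U=O_\prec(V)$, if $\mathbb P(\|U\|>n^\epsilon V)\le n^{-A}$ for all fixed $\epsilon,A>0$ and all large $n$. These bounds are uniform in the deterministic indices and sets involved.

**Standard facts:** The Gaussian estimates below are standard; see Vershynin (2018).

- **(F1)** The first four derivatives of $\ell$ are bounded by one in absolute value. Also $0<\ell''\le1/4$, $|\ell'''|\le\ell''$, and $\ell'''$ vanishes only at zero. Each $L_S$ is $2\lambda$-strongly convex, and comparison with $\beta=0$ gives $\|\beta_S\|^2\le n/\lambda$.
- **(F2)** A standard Gaussian $k\times r$ matrix has norm at most $\sqrt k+\sqrt r+t$ with probability at least $1-e^{-t^2/2}$. In particular, $\|Z\|\le1+\sqrt\gamma+o(1)$ on an event $\Omega$ of probability at least $1-e^{-\sqrt n/2}$.
- **(F3)** If a matrix $N$ is independent of record $a$, then $\|Nz_a\|\prec\|N\|_F/\sqrt n$. If $N$ is square, then $z_a^\top Nz_a-{\rm tr}N/p\prec\|N\|_F/n$. Both follow from the Hanson–Wright inequality, since $z_a=\pm x_a$.

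We work on $\Omega$. When conditioning on $\mathcal D_S$, we use only its consequence $\|Z_S\|\le C$.

Let $F_S=(\nabla L_S)^{-1}$, let $h_S={\rm tr}(H_S^{-1})/p\in[c,C]$, and define
$$B_S(v,v')=\sum_{i\in S}\ell'''(z_i^\top\beta_S)\,(z_i^\top H_S^{-1}v)(z_i^\top H_S^{-1}v')\,H_S^{-1}z_i .$$

**Lemma 4 (Inserting records).** *For $v\in\mathbb R^p$, put $d=H_S^{-1}v$ and $\Delta=F_S(v)-\beta_S$.*

1. *On $\Omega$, $\|\Delta-d\|\le C\|Z_Sd\|_4^2$.*
2. *Let $a,b\notin S$ be distinct. Uniformly over $v=sz_a+s'z_b$ with $s,s'\in[0,1]$,*
$$\|Z_S\Delta\|_\infty\prec n^{-1/2},\qquad \Delta=d-\tfrac12B_S(v,v)+O_\prec(n^{-1}).$$
*Also $B_S(z_a,z_a)\prec n^{-1/2}$ and $B_S(z_a,z_b)\prec n^{-1/2}$.*
3. *If $S'$ is $S\cup\{a\}$ or $S\cup\{a,b\}$, then $t=z_a^\top\beta_{S'}$ satisfies*
$$t=z_a^\top\beta_S-h_S\ell'(t)+O_\prec(n^{-1/2}).$$

*Proof.* Taylor's theorem gives $\nabla L_S(\beta_S+d)=v+Z_S^\top r$ with $|r_i|\le(z_i^\top d)^2$. Strong convexity gives part 1.

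By (F3), $\|Z_SH_S^{-1}z_a\|_\infty\prec n^{-1/2}$, and likewise for $b$. Together with $\|Z\|\le C$, this gives the bounds on $B_S$. It also gives $\|Z_Sd\|_\infty\prec n^{-1/2}$. Part 1 then yields $\|\Delta-d\|\prec n^{-1/2}$, so $\|Z_S\Delta\|_\infty\prec n^{-1/2}$. Expanding once more,
$$v=H_S\Delta+\tfrac12\sum_{i\in S}\ell'''(z_i^\top\beta_S)(z_i^\top\Delta)^2z_i+Z_S^\top r,\qquad |r_i|\le|z_i^\top\Delta|^3 .$$
Here $\|r\|\prec n^{-1}$. Replacing $\Delta$ by $d$ in the sum costs at most $C\|Z_S(\Delta+d)\|_\infty\|\Delta-d\|\prec n^{-1}$. This proves part 2.

Finally, stationarity gives $\beta_{S'}=F_S(sz_a+s'z_b)$ with $s=-\ell'(t)$ and $s'\in[0,1]$. Part 3 follows from $\|\Delta-d\|\prec n^{-1/2}$, since (F3) gives $z_a^\top H_S^{-1}z_a-h_S\prec n^{-1/2}$ and $z_a^\top H_S^{-1}z_b\prec n^{-1/2}$. ∎

## Appendix B Proof of Theorem 1

Put $q=\lfloor\min(m,\sqrt n)/2\rfloor\ge1$. By hypothesis,
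$$\kappa:=\varepsilon\delta\sqrt n/q\to0 .$$
An attack may ignore known records, and we will recover all but $o(n)$ records. We may therefore assume that $k\le n^{3/5}$ and that $q$ divides $k$, while keeping $k/\sqrt n\to\infty$. Write $K=[k]$ and $R=[n]\setminus K$.

**The attack:** Draw $\mathcal D'$ from the conditional law of $\mathcal D$ given $(\hat\beta,T(\mathcal D),\mathcal D_K)$. Then $\mathcal D'$ has the same marginal law as $\mathcal D$, and it almost surely gives the same value of this triple. Primes on data-dependent quantities refer to $\mathcal D'$. With $u_j=H_R^{-1}z_j$, the attack outputs the vectors $u_l'/\|u_l'\|$ for $l\in R$.

### B.1 The certificate determines the retrained models

**Lemma 5.** *For large $n$ there is a deterministic subspace $\mathcal W$ of dimension $\lceil\kappa p\rceil$ with the following property. If $\mathcal D$ and $\mathcal D'$ are both certified, then every $M\subset K$ with $|M|\le m$ satisfies*
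$${\rm dist}\big(\hat\beta_{\setminus M}-\hat\beta'_{\setminus M},\mathcal W\big)\le C\varepsilon\delta/\sqrt\kappa .$$

*Proof.* **Step 1: the noise is small.** Suppose $\|\beta\|^2\le n/\lambda$ and $d\in\mathbb R^p$. With probability at least $1/2$, we have both $|z_0^\top\beta|\le C$ and $|z_0^\top d|\ge\|d\|/(2\sqrt p)$. The loss is monotone, with slope bounded away from zero on bounded sets. Hence
$${\rm GED}(M)\ge c\,\mathbb E\big[\min\{1,\|\tilde\beta_{\setminus M}-\hat\beta_{\setminus M}\|/\sqrt p\}\mid\mathcal D\big].$$
Since $\phi<1/2$, some certified dataset has a request with GED at most $\delta=o(1)$. Set $\alpha=\Phi(-2-\varepsilon_0)/2$. Markov's inequality, (1) and (A2) give a constant $C_1$ with
$$\mathbb P(\|\xi\|>C_1\delta\sqrt p)\le\alpha .$$

**Step 2: most directions carry little noise.** Let $\mathcal W$ be spanned by the top $\lceil\kappa p\rceil$ eigenvectors of $\mathbb E[\xi\xi^\top;\|\xi\|\le C_1\delta\sqrt p]$. The remaining eigenvalues are at most $C_1^2\delta^2/\kappa$. By Chebyshev's inequality, every unit vector $v\perp\mathcal W$ satisfies $\mathbb P(|v^\top\xi|\ge t_0)\le2\alpha$, where $t_0=C\delta/\sqrt\kappa$.

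**Step 3: comparing shifts.** Fix such a $v$ and let $\psi(t)=\Phi^{-1}(\mathbb P(v^\top\xi\le t))$. Then $\psi(-t_0)\le-2-\varepsilon_0$ and $\psi(t_0)\ge2+\varepsilon_0$.

Suppose $w=|v^\top(\hat\beta_{\setminus M}-\hat\beta'_{\setminus M})|$ is positive. The two datasets have the same $\mathcal P_{\rm un}$, so two applications of (1) give $\psi(t+w)\le\psi(t)+2\varepsilon$ for all $t$. Iterating from $-t_0$,
$$4+2\varepsilon_0\le2\varepsilon\lceil2t_0/w\rceil\le2\varepsilon_0+4\varepsilon t_0/w .$$
Thus $w\le\varepsilon t_0$. ∎

### B.2 Second differences of retrained models form a tensor

Partition $K$ into blocks of size $q$. For distinct $a,b\in K$, let $J_{ab}$ be the union of the blocks containing them, so that $|J_{ab}|\le m$. Define
$$\Gamma_{ab}=4\cdot2^{-|J_{ab}|}\sum_{M\subset J_{ab}}(-1)^{|M\cap\{a,b\}|}\hat\beta_{\setminus M},\qquad \Gamma_{aa}=0 .$$

For $h\ge0$, let $\mathsf s(t,h)\in(0,1)$ be the unique solution of $s=-\ell'(t+sh)$. Implicit differentiation shows that it is $1$-Lipschitz in each argument. Put $s_a^S=\mathsf s(z_a^\top\beta_S,h_S)$ and $s_a=s_a^R$. For $j\in R$, define
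$$c_j=\ell'''(z_j^\top\beta_R),\qquad g_j=\sqrt{p/k}\,\big(s_a\,u_j^\top z_a\big)_{a\in K}\in\mathbb R^k .$$
Finally, let $\mathcal V={\rm span}\{H_R^{-1}z_a:a\in K\}$.

**Lemma 6.** *We have*
$$\sum_{a,b\in K}{\rm dist}\Big(\frac pk\Gamma_{ab}+\sum_{j\in R}c_jg_{ja}g_{jb}u_j,\ \mathcal V\Big)^2=o_P(n).$$

*Proof.* The inner sum equals $(p/k)s_as_bB_R(z_a,z_b)$. By Lemma 4, the diagonal terms therefore contribute $O_\prec(n/k)$.

For $a\ne b$, the vector $\Gamma_{ab}$ is an average of the second differences
$$\nabla_{ab}(S)=\beta_{S\cup\{a,b\}}-\beta_{S\cup\{a\}}-\beta_{S\cup\{b\}}+\beta_S$$
over deterministic sets $S\supset R$ that omit $a$ and $b$. Fix one such $S$.

**Step 1: expansion around $S$.** Each of the four minimizers is $F_S$ applied to a combination of $z_a$ and $z_b$. By Lemma 4(3), the coefficient of $z_a$, when present, is $s_a^S+O_\prec(n^{-1/2})$. The same holds for $b$. Lemma 4(2) now gives scalars $\alpha_1,\alpha_2\prec n^{-1/2}$ such that
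$$\nabla_{ab}(S)=H_S^{-1}(\alpha_1z_a+\alpha_2z_b)-s_a^Ss_b^SB_S(z_a,z_b)+O_\prec(n^{-1}).\tag{2}$$

**Step 2: replacing $S$ by $R$.** We have $\|\nabla L_R(\beta_S)\|\le\|Z\|\sqrt k$. Strong convexity and (F1) give
$$\|\beta_S-\beta_R\|+\|H_S-H_R\|_F+\|H_S^{-1}-H_R^{-1}\|_F\le C\sqrt k .\tag{3}$$
Indeed, the weights $\ell''$ on $R$ change by at most $C\sqrt k$ in Euclidean norm, and at most $k$ bounded weights are added. On $\Omega$, (3) holds for every $S\supset R$. By (F3),
$$\|(H_S^{-1}-H_R^{-1})z_a\|+|s_a^S-s_a|\prec\sqrt{k/n},$$
and likewise for $b$.

Next write $B_S(z_a,z_b)=N_Sz_b$, where
$$N_S=H_S^{-1}Z_S^\top{\rm diag}(f^S)Z_SH_S^{-1},\qquad f_i^S=\ell'''(z_i^\top\beta_S)\,z_i^\top H_S^{-1}z_a .$$
Extend $f^R$ by zeros to $S$. Both $f^S$ and $f^R$ have entries $O_\prec(n^{-1/2})$. Moreover, $\|f^S-f^R\|\prec\sqrt{k/n}$: the change in $\ell'''$, the change in the inverse Hessian, and the extra entries each contribute at most this much.

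Together with (3), this gives $\|N_S-N_R\|_F\prec\sqrt{k/n}$. These matrices are independent of record $b$, so (F3) yields $\|(N_S-N_R)z_b\|\prec\sqrt k/n$. Substituting into (2),
$${\rm dist}\big(\nabla_{ab}(S)+s_as_bB_R(z_a,z_b),\mathcal V\big)\prec\sqrt k/n .$$

**Step 3: averaging.** On $\Omega$, this distance is bounded by a fixed power of $n$. Its second moment on $\Omega$ is therefore at most $n^{0.1}k/n^2$. By convexity, the same bound holds with $\Gamma_{ab}$ in place of $\nabla_{ab}(S)$. The off-diagonal terms thus have total expectation on $\Omega$ at most $Cn^{0.1}k=o(n)$. ∎

### B.3 The components are well separated

Call a family of unit vectors $(\bar g_j)$ *$(\tau,\eta)$-spread* if $|\langle\bar g_j,\bar g_l\rangle|\le\tau$ for $j\ne l$, and every unit vector $f$ satisfies
$$\sum_{j:\,|\langle\bar g_j,f\rangle|>\tau}\langle\bar g_j,f\rangle^2\le1+\eta,\qquad \sum_{j:\,|\langle\bar g_j,f\rangle|\le\tau}\langle\bar g_j,f\rangle^4\le\eta^2 .\tag{4}$$

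**Lemma 7.** *Let $\tau=k^{-1/10}$ and $\eta=C(\tau+\sqrt n/k)=o(1)$. With probability tending to one, there is a set $I\subset R$ with $|R\setminus I|\le C\sqrt k$ such that:*

- *$\|g_j\|\le C$ for $j\in R$, and $\|g_j\|,\|u_j\|\ge c$ for $j\in I$;*
- *the vectors $\bar g_j=g_j/\|g_j\|$, $j\in I$, are $(\tau,\eta)$-spread.*

*Moreover, for every deterministic sequence $\omega_n\to0$, only $o_P(n)$ indices have $|c_j|\le\omega_n$.*

*Proof.* **Step 1: the vectors $u_j$.** The matrix with columns $u_j$ has norm at most $C$. With probability tending to one, all $\|u_j\|\ge c$.

Fix $j\ne l$, and put $S=R\setminus\{j\}$ and $w=\ell''(z_j^\top\beta_R)$. Lemma 4(2) gives $\|H_R-H_S-wz_jz_j^\top\|\prec n^{-1/2}$. By the Sherman–Morrison formula and (F3),
$$u_j=\frac{H_S^{-1}z_j}{1+wz_j^\top H_S^{-1}z_j}+O_\prec(n^{-1/2}),\qquad u_l=H_S^{-1}z_l+O_\prec(n^{-1/2}).$$
Another application of (F3) gives $\langle u_j,u_l\rangle\prec n^{-1/2}$.

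**Step 2: inner products of the $g_j$.** Given $\mathcal D_R$, the quantity $\langle g_j,g_l\rangle$ is an average of $k$ independent variables with bounded subexponential norm. Bernstein's inequality gives
$$\langle g_j,g_l\rangle=u_j^\top Qu_l+O_\prec(k^{-1/2}),\qquad Q=p\,\mathbb E[s_a^2z_az_a^\top\mid\mathcal D_R].$$

Let $P$ project onto ${\rm span}(e,\beta_R)$. The weight $s_a$ depends on $z_a$ only through $Pz_a$, and $(I_p-P)z_a$ is a centered Gaussian independent of $Pz_a$. Thus
$$Q=\theta I_p+P(Q-\theta I_p)P,\qquad \theta=\mathbb E[s_a^2\mid\mathcal D_R],\qquad \|Q-\theta I_p\|\le1 .$$
We have $\theta\ge c$, because $h_R\le C$ and $|z_a^\top\beta_R|\le C$ with probability at least $1/2$.

Take $I=\{j:\|Pu_j\|^2\le k^{-1/2}\}$. Since $\sum_j\|Pu_j\|^2\le C$, this omits at most $C\sqrt k$ indices. With probability tending to one, all distinct $j,l\in I$ satisfy $\|g_j\|\ge c$ and $|\langle\bar g_j,\bar g_l\rangle|\le k^{-2/5}$.

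**Step 3: the two sums in (4).** Still conditioning on $\mathcal D_R$, apply (F2) to $\sqrt pX_K$ restricted to the span of any $r$ of the $u_j$. Take $t^2=2r\log(\mathrm en/r)+2k$. A union bound over all subsets has failure probability at most $n\mathrm e^{-k}$. Since $s_a\le1$, every matrix formed from $r$ of the $g_j$ then has squared norm at most $C(1+r\log(\mathrm en/r)/k)$.

In particular, $\|g_j\|\le C$. For every unit $f$, the $r$-th largest of the numbers $\langle\bar g_j,f\rangle^2$ is at most
$$C\Big(\frac1r+\frac{\log(\mathrm en/r)}k\Big).$$
At most $C/\tau^2$ of them exceed $\tau^2$. Gershgorin's theorem bounds the first sum in (4) by $1+Ck^{-2/5}/\tau^2\le1+\eta$. The second sum is at most
$$C\sum_{r\le n}\min(\tau^4,r^{-2})+\frac C{k^2}\sum_{r\le n}\log^2\frac{\mathrm en}r\le C\tau^2+\frac{Cn}{k^2}\le\eta^2 .$$

**Step 4: the coefficients.** Let $t_j=z_j^\top\beta_R$ and $S=R\setminus\{j\}$. Lemma 4(3) and (F1) show that $t_j$ is tight, uniformly in $j$. If $|t_j|\le w$, the same lemma places $|x_j^\top\beta_S|$ within $Cw+o(1)$ of $h_S/2\ge c$.

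Given $\mathcal D_S$, the variable $x_j^\top\beta_S$ is a centered Gaussian. Every centered Gaussian density is at most $1/|t|$ at the point $t$. Hence $\mathbb P(|t_j|\le w)\le Cw+o(1)$. Since $\ell'''$ is continuous and vanishes only at zero, $\mathbb P(|c_j|\le\omega_n)\to0$ uniformly in $j$. ∎

### B.4 Stable uniqueness of the components

**Lemma 8.** *Let $(\bar g_j)_{j\in I}$ and $(\bar g'_l)_{l\in I'}$ be $(\tau,\eta)$-spread families of size at most $n$, with $\tau<1$. Suppose the matrices with columns $v_j$ and $v'_l$ have norm at most $C_0$. Then there is a partial injection $\pi$ from $I$ to $I'$ such that*
$$\sum_{j\in I}\|v_j-v'_{\pi(j)}\|^2\le\Big\|\sum_jv_j\otimes\bar g_j\otimes\bar g_j-\sum_lv'_l\otimes\bar g'_l\otimes\bar g'_l\Big\|_F^2+6C_0^2\eta n ,$$
*where $v'_{\pi(j)}=0$ if $j$ is unmatched.*

*Proof.* Expand the squared norm. The cross term is $-2\sum_{j,l}\langle\bar g_j,\bar g'_l\rangle^2\langle v_j,v'_l\rangle$, and there are two analogous sums within the families.

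In each sum, discard the pairs whose $\bar g$-inner product has absolute value at most $\tau$. By (4), the matrix of discarded squared inner products has Frobenius norm at most $\eta\sqrt n$. The corresponding matrix of $v$-inner products has Frobenius norm at most $C_0^2\sqrt n$. By Cauchy–Schwarz, the total change is at most $4C_0^2\eta n$. What remains is
$$\sum_j\|v_j\|^2+\sum_l\|v'_l\|^2-2\sum_{j,l}P_{jl}\langle v_j,v'_l\rangle ,$$
where $P_{jl}\ge0$ and, by (4), all row and column sums of $P$ are at most $1+\eta$.

The doubly substochastic matrix $P/(1+\eta)$ is a convex combination of partial permutation matrices. Some $\pi$ therefore satisfies
$$\sum_{j,l}P_{jl}\langle v_j,v'_l\rangle\le(1+\eta)\sum_j\langle v_j,v'_{\pi(j)}\rangle\le\sum_j\langle v_j,v'_{\pi(j)}\rangle+C_0^2\eta n .$$
Completing the squares proves the lemma. ∎

### B.5 Completing the proof

With probability tending to one, both datasets are certified and satisfy the conclusions of Lemma 7. Let $\Pi$ project onto $(\mathcal V+\mathcal V'+\mathcal W)^\perp$, which has codimension $o(n)$.

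**Step 1: the two tensors are close.** For a fixed set $J$, the functions $M\mapsto(-1)^{|M\cap\{a,b\}|}$, indexed by pairs $\{a,b\}\subset J$, are orthonormal on the subsets of $J$. There are at most $(k/q)^2$ distinct sets $J_{ab}$. Bessel's inequality and Lemma 5 give
$$\frac{p^2}{k^2}\sum_{a,b}\|\Pi(\Gamma_{ab}-\Gamma'_{ab})\|^2\le\frac{Cp^2\varepsilon^2\delta^2}{q^2\kappa}\le C\kappa n=o(n).$$

Put $v_j=c_j\|g_j\|^2u_j$. The matrix with these columns has bounded norm. By the triangle inequality, the indices outside $I$ contribute at most $C\sqrt k$ to the Frobenius norm of the tensor in Lemma 6. Applying that lemma to both datasets,
$$\Big\|\sum_{j\in I}\Pi v_j\otimes\bar g_j\otimes\bar g_j-\sum_{l\in I'}\Pi v'_l\otimes\bar g'_l\otimes\bar g'_l\Big\|_F^2=o_P(n).$$

**Step 2: the components match.** Apply Lemma 8 to the vectors $\Pi v_j$ and $\Pi v'_l$. Bounded operator norm gives $\sum_j\|v_j-\Pi v_j\|^2=o(n)$, and likewise for the $v'_l$. Since $\pi$ is injective, there is a deterministic sequence $\omega_n\to0$ such that, with probability tending to one,
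$$\sum_{j\in I}\|v_j-v'_{\pi(j)}\|^2\le\omega_n^4n .$$
All but $\omega_nn$ of these errors are at most $\omega_n^{3/2}$. By Lemma 7, all but $o_P(n)$ indices have $\|v_j\|\ge c\omega_n$. For indices with both properties, the lines $\mathbb Ru_j$ and $\mathbb Ru'_{\pi(j)}$ make an angle $o(1)$.

**Step 3: from $u_j$ to $x_j$.** On $\Omega$, the condition number of $H_R$ is at most $\chi+o(1)$. Kantorovich's inequality states that a positive definite matrix $N$ with condition number at most $\chi$ satisfies
$$\langle z,Nz\rangle^2\ge\frac{4\chi}{(1+\chi)^2}\|z\|^2\|Nz\|^2 .$$
Taking $N=H_R^{-1}$ and $z=z_j$ proves the claims involving $\rho_*$.

If $\hat H$ is available, output the normalized vectors $\hat Hu'_l$ instead. Multiplication by $\hat H$ changes small angles by at most a constant factor. By (3),
$$\sum_{j\in R}\|\hat Hu_j-z_j\|^2\le C\|\hat H-H_R\|_F^2\le Ck=o(n).$$
Hence $\rho_j=1-o(1)$ for all but $o_P(n)$ indices. ∎

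## Appendix C Proof of Theorem 2

Condition on $\beta^*$, and put $K=[k]$, $R=[n]\setminus K$ and $L=L_{[n]}$. We mix a random record with others of nearly equal curvature. This leaves the attack's input unchanged and barely changes the law of the data.

**Step 1: a vanishing tilt.** Let $\zeta\sim N(0,t^2I_p/p)$ be independent of the data, with $0<t\le1$. Let $\beta$ solve $\nabla L(\beta)=\zeta$, and put $H=\nabla^2L(\beta)$.

For fixed $n$, we may take the attack to be deterministic and then approximate it in $L^1$ by a continuous one. Since $(\beta,H)\to(\hat\beta,\hat H)$ as $t\to0$, it suffices to bound the score of attacks on $(\beta,H,\mathcal D_K)$ uniformly in $t$.

The map $\nabla L$ is a diffeomorphism. Given $\mathcal D_K$, the pair $(\beta,Z_R)$ therefore has density
$$f(\beta,Z_R)\propto \exp\Big(-\frac{p\|\nabla L(\beta)\|^2}{2t^2}\Big)\det H\,\prod_{j\in R}\frac{\exp(-p\|z_j\|^2/2)}{1+\exp(-z_j^\top\beta^*)}.\tag{5}$$

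**Step 2: groups.** In this appendix, let $q=\lceil n^{1/10}\rceil$ and $w=q^2/n$. Cut $\mathbb R$ into intervals of length $w$. For each interval, take the indices $j\in R$ whose margin $z_j^\top\beta$ lies in it. Split them, in index order, into groups of size $q$ and a remainder of size less than $q$.

With probability tending to one, $\|Z\beta\|^2\le Cn$. Then at most $Cn/q$ margins exceed $\sqrt q$ in absolute value, so the remainders contain at most $Cn/q+q(2\sqrt q/w+2)=o(n)$ indices.

Draw $j_0$ uniformly from $R$. With probability tending to one, it belongs to a group $G$. Given the data, $\beta$ and $G$, it is uniform on $G$.

**Step 3: mixing a group.** Let $W={\rm diag}(\ell''(z_j^\top\beta))_{j\in G}$. Let $\mathcal E\subset\mathbb R^G$ be the span of
$$W^{1/2}Z_Ge,\qquad W^{1/2}Z_G\beta,\qquad W^{-1/2}\big(\ell'(z_j^\top\beta)\big)_{j\in G}.$$
Using an independent random seed, draw $O$ from the Haar measure on the orthogonal matrices that fix $\mathcal E$ pointwise. Put $A=W^{-1/2}OW^{1/2}$. Let $\Psi$ replace $Z_G$ by $AZ_G$ and keep $\beta$ fixed. If $j_0$ has no group, let $\Psi$ be the identity.

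Let $P$ project onto ${\rm span}(e,\beta)$. The first two vectors spanning $\mathcal E$ ensure that $AZ_GP=Z_GP$, so all margins and all values $z_j^\top\beta^*$ are preserved. The third ensures that $\nabla L(\beta)$ is preserved. The identity $A^\top WA=W$ ensures that $H$ is preserved. The attack therefore outputs the same list before and after $\Psi$.

**Step 4: the law barely changes.** Fix $j_0$ and the seed. Then $G$ and $A$ depend only on $(\beta,Z_RP)$, which $\Psi$ preserves. On the remaining coordinates, $\Psi$ is linear with determinant $\pm1$. It is thus a bijection that preserves Lebesgue measure.

Write $Y=Z_G(I_p-P)$. By (5),
$$f\circ\Psi=\exp(-\Lambda)f,\qquad \Lambda=\frac p2{\rm tr}\big((A^\top A-I_q)YY^\top\big).$$
The total variation distance between the original and transformed laws is $\int(f-f\circ\Psi)_+\le\mathbb E\min(1,|\Lambda|)$.

Since $|(\log\ell'')'|\le1$, the logarithms of the eigenvalues of $A^\top A$ lie in $[-w,w]$. They sum to zero. Hence $\|A^\top A-I_q\|\le2w$ and $|{\rm tr}(A^\top A-I_q)|\le qw^2$, which gives
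$$|\Lambda|\le pqw^2+pqw\,\|YY^\top-I_q\| .$$

By (F3), applied to all pairs of records, $\|Z_GZ_G^\top-I_q\|\prec q/\sqrt n$. Each index lies in $G$ with conditional probability at most $q/|R|$, and $\|ZP\|_F^2\le C$. Thus $\|Z_GP\|_F^2=O_P(q/n)$. It follows that $\|YY^\top-I_q\|\le n^{-0.35}$ with probability tending to one. Since $pqw=O(n^{0.3})$, the total variation distance, averaged over $j_0$, the seed and $\mathcal D_K$, tends to zero.

**Step 5: the mixed record avoids the list.** Condition on the original data, $\beta$ and $G$. This fixes the list. For $v\in\mathcal L$, the transformed record $\tilde z_j$ satisfies
$$\tilde z_j^\top v=(O\varphi)_j,\qquad \varphi=W_{jj}^{-1/2}W^{1/2}Z_Gv,\qquad \|\varphi\|\le C .$$

Let $\Pi_{\mathcal E}$ be the projector onto $\mathcal E$. The component of $\varphi$ in $\mathcal E$ contributes at most $C(\Pi_{\mathcal E})_{jj}^{1/2}$, and $(\Pi_{\mathcal E})_{jj}$ averages to at most $3/q$ over $j\in G$. The other component is mapped to a uniform point on a sphere of radius at most $C$, in a space of dimension at least $q-3$. Its $j$-th coordinate is sub-Gaussian with variance proxy $C/q$. Therefore
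$$\mathbb E\max_{v\in\mathcal L}(\tilde z_{j_0}^\top v)^2\le C\log n/q\to0 .$$

By Step 4, $\max_{v\in\mathcal L}(z_{j_0}^\top v)^2\to0$ in probability for the original data as well. Since $\|z_{j_0}\|\to1$ in probability and $\rho_{j_0}\le1$, we obtain $\mathbb E\rho_{j_0}\to0$. All bounds are uniform in $t$, $\beta^*$ and the attack. ∎

## Appendix D Proof of Proposition 3

**Step 1: a uniform $\ell_4$ bound.** Fix a nonempty $M$ with $|M|\le m$ and a unit vector $f\in\mathbb R^M$, and put $S=[n]\setminus M$. Given $\mathcal D_S$, the vector $Z_SH_S^{-1}X_M^\top f$ is centered Gaussian with covariance at most $C/p$ times the identity. By Gaussian concentration, its $\ell_4$ norm exceeds $C(n^{1/4}+t)/\sqrt n$ with probability at most $\exp(-t^2/2)$.

Take $t=C\sqrt{m\log n}$. A union bound over at most $(n+1)^m$ requests and over $1/2$-nets of size at most $5^m$ gives, with probability tending to one,
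$$m\,\|Z_SH_S^{-1}Z_M^\top\|_{2\to4}^2\le Cr_m\quad\text{for all }|M|\le m .$$

**Step 2: the Newton error.** Stationarity gives $\hat\beta=F_S(Z_M^\top s)$ with $\|s\|^2\le m$. Put $\Delta=\hat\beta-\beta_S$. Since $r_m\le2$, Lemma 4(1) gives
$$\|Z_S\Delta\|_4\le C\sqrt{r_m}+Cr_m\le C'\sqrt{r_m}.$$
Expanding $\nabla L_S(\beta_S)=0$ around $\hat\beta$ yields
$$\big\|\hat\beta-\nabla^2L_S(\hat\beta)^{-1}\nabla L_S(\hat\beta)-\beta_S\big\|\le C\|Z_S\Delta\|_4^2\le C''r_m .$$

**Step 3: certificate and accuracy.** Take $\sigma=C''r_m/\varepsilon$. The laws $\mathcal P_{\rm un}$ and $\mathcal P_{\rm re}$ are Gaussian with covariance $\sigma^2I_p$, and their means are at distance at most $\varepsilon\sigma$. The Neyman–Pearson lemma gives Definition 1. Since $\ell$ is $1$-Lipschitz,
$${\rm GED}(M)\le C''r_m/\sqrt p+\sigma=O(r_m/\varepsilon).\qquad∎$$
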